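# THE PRICE OF PRUNING FIRST: JOINT VERSUS SEQUENTIAL COMPRESSION OF RANDOM LAYERS AT EXTREME SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent methods sparsify and quantize weights jointly, on the premise that pruning first loses accuracy. We determine this loss exactly in a random model of one layer. The weights are Gaussian, the grid is finite with one free scale, and the objective is quadratic. Its Hessian is randomly rotated and of low rank, with an arbitrary well-conditioned nonzero spectrum. The sparsity tends to 100% while the mask carries $R$ nats per dimension of the Hessian's range.

In this model, the joint optimum equals the optimum of pruning alone and is at most $e^{-2R}$. Optimal pruning followed by optimal quantization has a strictly larger error, for which we give a formula. As $R\to\infty$, that error tends to a positive constant, the Gaussian quantization error of the grid. The key result is a limit law for optimally pruned weights. It is a maximum-entropy distribution, which for a flat spectrum is a Gaussian with its center and tails removed. Finally, a one-pass joint algorithm has error $O(R^{-2})$, so it beats exhaustive sequential compression by an unbounded factor.

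## 1 INTRODUCTION

Sparsification and quantization are the two main tools for compressing large language models. The usual way to combine them is to choose a mask and then round the surviving weights, and each stage has strong Hessian-aware solvers (Frantar & Alistarh, 2023; Frantar et al., 2023).

ASQ (Anonymous, 2027) instead optimizes over the joint feasible set, and reports gains that widen at extreme sparsity. This leaves open whether the order of the stages is at fault, or only the solvers used in them. Its convergence theorem cannot decide the question, since on a finite set every point is $\lambda$-stationary once $\lambda$ is large. To isolate the order, one must compare the joint optimum with a pipeline in which *both stages are solved exactly*.

In this work, we carry out that comparison for Gaussian weights and a randomly rotated low-rank Hessian, in the limit of extreme sparsity. The difficulty is that many masks have the same pruning error to leading order but very different quantization errors. We therefore locate the pruning optimum to second order. This identifies the distribution of its weights, and with it the cost of rounding them.

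For a row of length $n$ with $k$ nonzeros and a Hessian of rank $d$, the relevant budget is $R=k\ln(n/k)/d$. In our model the results are as follows, with the error of the zero vector normalized to one.

| Method | Search | Error for large $R$ |
|---|---|---|
| Pruning alone, real values | exhaustive | $D(R)\le e^{-2R}$ |
| Joint, any grid | exhaustive | $D(R)$ |
| Joint, grid $\{0,\pm1,\dots,\pm N\}$ | one pass | at most $(1+o(1))(4NR)^{-2}$ |
| Prune, then quantize | exhaustive | tends to a positive constant |

For the ternary grid, the last constant is about $0.19$.

## 2 BACKGROUND

Harma et al. (2025) show that pruning and quantization errors interact and depend on the order of the two operations. Kim et al. (2026) study which order is preferable. These works compare sequential pipelines with each other and do not determine the distance to the joint optimum. Random rotations, which motivate our model, are a standard preprocessing step in quantization (Chee et al., 2023).

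The curve $D(R)$ is the random-coding curve of Harbuzova et al. (2026), who attain it with an unstructured codebook. We use their exponential tilt and their choice of codeword norm. For a flat spectrum, sparse regression codes with equal coefficients attain $e^{-2R}$ (Venkataramanan et al., 2014a; Venkataramanan & Tatikonda, 2017), and Gamarnik & Zadik (2017) study the related problem of binary regression on pure noise. Theorem 3.1 is the counterpart of these results for general spectra. Our algorithm is the greedy encoder for such codes (Venkataramanan et al., 2014b; Reeves & Venkataramanan, 2026), restricted to a fixed grid.

These works, like that of Fan et al. (2018) on spurious correlations, concern the *value* of the best sparse fit. The sequential problem depends on its *coefficients*. Our main contribution, Theorem 3.3, gives their limit law and the resulting error, neither of which was known to our knowledge. The proof builds on planting (Achlioptas & Coja-Oghlan, 2008), truncated likelihood ratios as in soft covering (Cuff, 2013), and the use of concentration to boost a small probability (Frieze, 1990).

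## 3 METHOD

### 3.1 PROBLEM FORMULATION

Let $w\in\mathbb R^n$ be one row of a layer, and let $H\succeq0$ be its Hessian, of rank $d$. The objective is
$$f(z)=\tfrac1d\,(z-w)^\top H(z-w).$$
Let $\mathcal G=-\mathcal G$ be a finite grid containing zero and a nonzero level. A *mask* is a set $S$ of $k$ coordinates. Its pruning error and its quantized error are
$$E_{\rm p}(S)=\min_{\operatorname{supp}z\subseteq S}f(z),\qquad E_{\rm q}(S)=\inf_{\Delta>0}\ \min_{\operatorname{supp}z\subseteq S,\ z\in(\Delta\mathcal G)^n}f(z).$$
We write $z_S\in\mathbb R^k$ for the minimizer in $E_{\rm p}(S)$.

Joint compression attains $\min_SE_{\rm q}(S)$. Sequential compression attains $E_{\rm q}(S^\star)$, where $S^\star$ minimizes $E_{\rm p}$. Its second stage may use any error compensation and any scale, and may set further weights to zero.

**Assumption 3.1** (Random layer). *$H=U^\top\Lambda U$, where $U\in\mathbb R^{d\times n}$ is uniformly random with orthonormal rows, and $w\sim N(0,I_n)$ is independent of $U$. The matrix $\Lambda=\operatorname{diag}(\lambda_j)$ is deterministic, with $\lambda_j\in[1/\kappa,\kappa]$ for a fixed $\kappa$. The empirical law of the $\lambda_j$ converges to a law $\nu$ with mean one.*

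**Assumption 3.2** (Extreme sparsity). *Put $L=\ln(n/k)$ and fix $R>0$. First $n\to\infty$ with $k/n\to\rho$ and $kL/d\to R$. Then $\rho\to0$.*

Both assumptions are in force throughout. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, for every sufficiently small $\rho$. We write $X\rightsquigarrow c$ if, for every $\varepsilon>0$, $|X-c|\le\varepsilon$ w.h.p. For example, $f(0)\rightsquigarrow1$.

### 3.2 THE JOINT OPTIMUM

For $\theta\ge0$ define
$$m_j(\theta)=\int\Big(\frac{\lambda}{1+\theta\lambda}\Big)^jd\nu,\qquad \mathcal R(\theta)=\frac12\int\ln(1+\theta\lambda)\,d\nu,$$
and
$$D=m_1(\theta),\qquad \beta=m_1(\theta)/m_2(\theta),\qquad \tau=\theta/\beta. \tag{1}$$
Let $\Theta$ be the inverse of $\mathcal R$. Unless stated otherwise, $\theta=\Theta(R)$. Jensen's inequality gives $D\le1/(1+\theta)\le e^{-2R}$.

**Theorem 3.1** (Quantization is free under joint optimization). *Under Assumptions 3.1 and 3.2, $\min_SE_{\rm p}(S)\rightsquigarrow D$ and $\min_SE_{\rm q}(S)\rightsquigarrow D$.*

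The proof is in Appendix C.

### 3.3 QUANTIZING A NEAR-OPTIMAL MASK

The *profile* of a nonzero $x\in\mathbb R^k$ is the empirical law of the numbers $\sqrt k\,x_i/|x|$. Let $\mu_S$ be the profile of $z_S$.

For $X\sim\mu$, the Lorenz curve $\mathrm{Lo}_\mu(u)$ is the integral over $[0,u]$ of the quantile function of $X^2$. For the profile of $x$ we write $\mathrm{Lo}_x$. Thus $\mathrm{Lo}_x(j/k)$ is the share of $|x|^2$ held by the $j$ smallest coordinates. Define
$$\operatorname{mse}(\mu)=\inf_{\Delta>0}\mathbb E\operatorname{dist}(X,\Delta\mathcal G)^2,\qquad \ell(u)=\frac{\Theta(uR)}{\Theta(R)},$$
$$\Phi(t)=D+\frac{(1-D)\,\tau t}{(1-D)(1-t)+\tau t}.$$
The function $\ell$ is smooth and strictly convex, with $\ell(0)=0$, $\ell(1)=1$ and $\ell'(0)=2R/\Theta(R)$. The function $\Phi$ increases strictly from $\Phi(0)=D$ to $\Phi(1)=1$.

**Theorem 3.2** (Composite error). *Under Assumptions 3.1 and 3.2, for every $\varepsilon>0$ there is $\zeta>0$ such that w.h.p. every mask with $E_{\rm p}(S)\le D+\zeta$ satisfies*
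$$\mathrm{Lo}_{\mu_S}\ge\ell-\varepsilon,\qquad \big|E_{\rm q}(S)-\Phi(\operatorname{mse}(\mu_S))\big|\le\varepsilon .$$

The proof, in Appendix B, shows that the Hessian restricted to such a mask is nearly a multiple of the identity plus a rank-one term. Error compensation can therefore gain nothing beyond a rescaling.

### 3.4 THE OPTIMAL MASK

Theorem 3.2 confines the limiting profile to
$$\mathcal K=\{\mu:\ \mathbb E_\mu X^2=1,\ \mathrm{Lo}_\mu\ge\ell\}.$$
This set contains the uniform law on $\{\pm1\}$, which can be quantized without loss. It remains to find which member of $\mathcal K$ the pruning stage selects. Let $\pi_R$ be the law in $\mathcal K$ with the largest differential entropy. It exists and is unique by Lemma D.1.

**Theorem 3.3** (Exact error of sequential compression). *Under Assumptions 3.1 and 3.2, the optimal pruning mask satisfies:*

1. ***Limit law:*** *$W_2(\mu_{S^\star},\pi_R)\rightsquigarrow0$, where $W_2$ is the quadratic Wasserstein distance.*
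2. ***Sequential error:*** *$E_{\rm q}(S^\star)\rightsquigarrow E_{\rm seq}(R):=\Phi(\operatorname{mse}(\pi_R))$, and $E_{\rm seq}(R)>D$.*

*Both limits hold uniformly over all masks with $E_{\rm p}(S)\le E_{\rm p}(S^\star)+\zeta_\rho$, for any tolerance with $\zeta_\rho\ln(1/\rho)\to0$.*

*Proof sketch.* For a fixed mask, the direction of $z_S$ is uniform and independent of $E_{\rm p}(S)$. Requiring a profile $\mu$ therefore thins the candidate masks by a factor of about $e^{-k\,\mathrm{KL}(\mu\|N(0,1))}$. We show that, for profiles strictly inside $\mathcal K$, this first-moment count is accurate to $o(k)$ in the exponent, although the exponent itself has order $kL$. The profile with the least thinning then wins. The full proof is in Appendix D.

### 3.5 ONE-PASS JOINT COMPRESSION

Fix $\Delta>0$ and define
$$\Gamma(v)=\max_{q\in\Delta\mathcal G}\big[v^2-(v-q)^2\big].$$
This is the positive part of the retention gain of ASQ. The algorithm applies ASQ's joint projection to one block at a time.

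1. Let the rows of $V$ be a uniformly random orthonormal basis of the range of $H$. Draw an independent $d\times d$ standard Wishart matrix $W$ with $n$ degrees of freedom. Set $A=W^{1/2}V$, with columns $a_i$, and set $r=Vw$ and $x=0$.
2. Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. In each block in turn:
   - compute $v_i=a_i^\top r/\sqrt{dL}$ for each of its coordinates;
   - choose $i$ and $q\in\Delta\mathcal G$ maximizing $v_i^2-(v_i-q)^2$;
   - set $x_i=q\sqrt{L/d}$ and $r\leftarrow r-x_ia_i$.
3. Return $z=\sqrt n\,x$.

After polynomial-time preprocessing of $H$, this takes $O(nd)$ operations per row.

**Theorem 3.4** (One-pass error). *Under Assumptions 3.1 and 3.2, $f(z)\rightsquigarrow E_\Delta(R)$, where*
$$E_\Delta'(t)=-\Gamma\big(\sqrt{2E_\Delta(t)}\big),\qquad E_\Delta(0)=1. \tag{2}$$
*If $q_{\min}$ and $q_{\max}$ are the extreme positive levels of $\mathcal G$, then as $R\to\infty$,*
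$$\inf_\Delta E_\Delta(R)\le(1+o(1))\Big(\frac{q_{\min}}{4q_{\max}R}\Big)^2 .$$

The proof is in Appendix E.

## 4 CONSEQUENCES

### 4.1 THE ERROR FLOOR

**Corollary 4.1** (Unbounded separation). *For every $\nu$ and $\mathcal G$ as above, $E_{\rm seq}(R)\to\operatorname{mse}(N(0,1))>0$ as $R\to\infty$. Hence for every $K$ there are $R$ and $\Delta$ such that the one-pass output satisfies $E_{\rm q}(S^\star)\ge Kf(z)$ w.h.p.*

*Proof.* If $\mathbb E_\mu X^2=1$ and $X^2\in[a,b]$ with $0<a<1<b$, then
$$\mathrm{Lo}_\mu(u)\ge\max\{au,\ 1-b(1-u)\}. \tag{3}$$
Since $e^{2R}-1\le\Theta(R)\le\kappa(e^{2R}-1)$, we have $\ell(u)\to0$ for each $u<1$. For large $R$, the convex function $\ell$ thus lies below the right side of (3) at its corner, and hence everywhere. So every such $\mu$ eventually belongs to $\mathcal K$.

These laws approximate $N(0,1)$ in relative entropy. It follows that $\pi_R\to N(0,1)$ in relative entropy, and so in $W_2$. Finally, $D\to0$ and $\tau\to1$, so $\Phi(t)\to t$ uniformly. The last claim follows from Theorems 3.3 and 3.4. ∎

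For the ternary grid, the floor is approximately $0.190$ (Max, 1960).

### 4.2 FLAT SPECTRUM

Let $\Lambda=I$. Then $D=e^{-2R}$, $\tau=1-D$ and $\Phi(t)=D+(1-D)t$.

**Corollary 4.2** (Doubly truncated Gaussian). *Let $\Lambda=I$ and $a=2R/(e^{2R}-1)$. Then $\pi_R$ has density proportional to*
$$e^{-cx^2}\,\mathbf 1\{a\le x^2\le ae^{2R}\},$$
*where $c>0$ is determined by $\mathbb EX^2=1$.*

*Proof.* Every law in $\mathcal K$ has $X^2\in[\ell'(0),\ell'(1)]=[a,ae^{2R}]$. The displayed law, with $c\in\mathbb R$ matched to the second moment, maximizes entropy under these two constraints. It suffices to show that it lies in $\mathcal K$.

The curve $\ell$ is the integrated quantile function of a variable $Y$ with density proportional to $1/y$ on this interval. The logarithm of the ratio of the densities of $X^2$ and $Y$ is $\frac12\ln y-cy$ plus a constant, which is strictly concave. The means are equal, so the difference of the densities has sign pattern $-,+,-$. In particular $c>0$.

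Subtracting from a convex function its chord through the two crossing points shows that its expectation under $X^2$ is at most that under $Y$. This is equivalent to $\mathrm{Lo}\ge\ell$. ∎

### 4.3 GREEDY PRUNING

A floor also appears after an efficient pruning stage.

**Corollary 4.3.** *Let $\Lambda=I$, and let $S$ be the mask returned by the algorithm of Section 3.5 with $\mathbb R$ in place of $\Delta\mathcal G$. Then $E_{\rm p}(S)\rightsquigarrow e^{-2R}$, and*
$$E_{\rm q}(S)\rightsquigarrow e^{-2R}+\inf_\Delta\int_0^R\operatorname{dist}\big(\sqrt2e^{-t},\Delta\mathcal G\big)^2dt .$$

The second term is positive and nondecreasing in $R$. The proof is in Appendix E.

## 5 DISCUSSION

**Why the order matters.** The position of a retained weight carries about $L$ nats, while its quantized value carries $O(1)$. Pruning first spends all of the positional freedom on a real-valued fit, and none is left to absorb rounding errors. Equation (2) can be written $E'=-2E+\operatorname{dist}(\sqrt{2E},\Delta\mathcal G)^2$. Under joint selection, later choices of position thus contract each rounding error. In Corollary 4.3, the rounding errors add up without contraction.

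**Scope.** The results concern one row, a quadratic objective and one scale. The limit $\rho\to0$ has logarithmic corrections, so the formulas are not numerical predictions at 90% sparsity. The floor is proved for optimal pruning and for the greedy pruner of Corollary 4.3. It cannot hold for every way of choosing a mask first, since the masks of Theorem 3.1 avoid it. We do not analyze the ADMM iteration of ASQ, and we do not claim that Theorem 3.4 is optimal among efficient algorithms.

## 6 CONCLUSION

For Gaussian weights and randomly rotated low-rank Hessians at extreme sparsity, we have computed the errors of optimal joint and optimal prune-then-quantize compression. The first decays exponentially in the mask budget, while the second tends to the Gaussian error of the grid. In this model, improving the two solvers separately cannot close the gap, and one pass of joint selection already removes the floor.

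# APPENDIX

## A PRELIMINARIES

The symbol $o(\cdot)$ refers to $n\to\infty$ at fixed $\rho$. The symbol $o_\rho(1)$ denotes a quantity that vanishes when $n\to\infty$ and then $\rho\to0$. Constants $c,C>0$ never depend on $n$ or $\rho$, and a constant multiplying an accuracy parameter does not depend on that parameter. We always choose $\rho$ last. We will use
$$\frac kd=o_\rho(1),\qquad \ln\binom nk=dR\,(1+o_\rho(1)),\qquad \ln\binom nt\le tL+k\quad(t\le k).$$

### A.1 GAUSSIAN FORM

Write $U=(AA^\top)^{-1/2}A$, where $A$ is a standard Gaussian $d\times n$ matrix. Then $y=Uw$ is standard Gaussian and independent of $A$. With $|v|_\Lambda^2=v^\top\Lambda v$, put
$$F(x)=\tfrac1d\,|y-Ax|_\Lambda^2 .$$
W.h.p. $\|(AA^\top/n)^{-1/2}-I\|\le C\sqrt{d/n}$ and $|y|\le2\sqrt d$. On this event, for all $x$,
$$\Big|\sqrt{f(\sqrt n\,x)}-\sqrt{F(x)}\Big|\le C\sqrt{d/n}\,\big(1+\sqrt{F(x)}\big). \tag{4}$$
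Since $L\sqrt{d/n}=o_\rho(1)$, we may work with $F$, even at the precision of Theorem 3.3.

We condition on $y$. Almost surely $d^{-1}\sum_jy_j^2\,g(\lambda_j)\to\int g\,d\nu$ for all continuous $g$. Let $\mathbb P$ denote the law of $A$. By a union bound, w.h.p. $\|A_S\|\le C\sqrt d$ for all masks.

For a fixed mask we regard $F$ as a function on $\mathbb R^k$. Let $\hat x$ be its minimizer, $D_S$ its minimum, and $M=A_S^\top\Lambda A_S/d$. Then
$$F(x)=D_S+(x-\hat x)^\top M(x-\hat x). \tag{5}$$

### A.2 TILTED LAWS

In this subsection $\theta>0$ is arbitrary, and $D,\beta,\tau$ are given by (1). All estimates are locally uniform in $\theta$.

For $x\in\mathbb R^k$ with $|x|^2=s$, Gaussian integration gives
$$Z(s):=\mathbb E\,e^{-\beta dF(x)/2}=e^{-d\varphi(s)+o(d)},\qquad \varphi(s)=\mathcal R(\beta s)+\tfrac\beta2m_1(\beta s),$$
locally uniformly in $s$. It also gives $Z(s)\le(1+\beta s/\kappa)^{-d/2}$ for all $s$.

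We have $\mathcal R'=m_1/2$ and $m_j'=-jm_{j+1}$. By Cauchy–Schwarz,
$$(m_1/m_2)'=(2m_1m_3-m_2^2)/m_2^2\ge1 .$$
Since $\varphi'(s)=\frac\beta2\big(m_1(\beta s)-\beta m_2(\beta s)\big)$, the function $\varphi$ decreases strictly up to $s=\tau$ and increases strictly afterwards. Its minimum is
$$\varphi(\tau)=\mathcal R(\theta)+\beta D/2. \tag{6}$$

Let $Q_x$ be the law of $A_S$ with density $e^{-\beta dF(x)/2}/Z(s)$ relative to $\mathbb P$. For $T\subseteq S$, let $\psi^x_T$ be the marginal density of $A_T$, and put $K_T=\mathbb E_{Q_x}\ln\psi_T^x$.

Write $s_T=|x_T|^2$ and $\omega_j=\beta\lambda_j/(1+\beta s\lambda_j)$. The density $\psi_T^x$ depends only on $A_Tx_T$. The coordinates of this vector are independent, with law $N(0,s_T)$ under $\mathbb P$ and $N\big(s_T\omega_jy_j,\ s_T(1-s_T\omega_j)\big)$ under $Q_x$. Hence, for $|a|\le1/2$,
$$\ln\mathbb E_{Q_x}(\psi^x_T)^a=\frac12\sum_j\Big[\frac{a(1+a)s_T\omega_j^2y_j^2}{1+as_T\omega_j}-\ln(1+as_T\omega_j)-a\ln(1-s_T\omega_j)\Big].$$
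Expanding at $a=0$ gives, for bounded $s$,
$$\ln\mathbb E_{Q_x}(\psi^x_T)^a\le aK_T+Ca^2d\,s_T,\qquad K_T=\frac12\sum_j\big[s_T\omega_j^2y_j^2-s_T\omega_j-\ln(1-s_T\omega_j)\big]. \tag{7}$$
Suppose $s=\tau+o(1)$. The first two terms of $K_T$ cancel up to $o(d)$, because $\beta^2m_2=\beta m_1$. Therefore, uniformly in $T$,
$$K_T=d\,I(s_T/s)+o(d),\qquad I(p):=\mathcal R(\theta)-\mathcal R\big(\theta(1-p)\big). \tag{8}$$

Let $v=A_Sx$. At $s=\tau$, the coordinate $y_j-v_j$ has mean $y_j/(1+\theta\lambda_j)$ and variance $\tau/(1+\theta\lambda_j)$. We have
$$\tau m_1=\theta m_2,\qquad \int\frac{\lambda\,d\nu}{(1+\theta\lambda)^2}=m_1-\theta m_2,\qquad \int\frac{\lambda^2\,d\nu}{1+\theta\lambda}=\frac{1-m_1}\theta .$$
These identities give, for $s=\tau+o(1)$ and in $Q_x$-probability,
$$F(x)=D+o(1),\qquad \frac{|v|_\Lambda^2}d=1-D+o(1),\qquad \frac{|\Lambda(y-v)|^2}d=\frac1\beta+o(1). \tag{9}$$
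Finally, define
$$M_x=I+\Big(\frac{1-D}\tau-1\Big)\frac{xx^\top}{|x|^2}.$$

**Lemma A.1** (Typical tilted matrices). *For every $\varepsilon>0$ there is $c_0\in(0,\varepsilon)$ such that the following holds for small $\rho$ and large $n$. If $\big||x|^2-\tau\big|\le c_0$, then with $Q_x$-probability at least $1-e^{-c_0d}$,*
$$\|M-M_x\|\le\varepsilon,\qquad \ln\psi_T^x\ge d\big(I(s_T/s)-\varepsilon\big)\quad\text{for all }T\subseteq S. \tag{10}$$

*Proof.* The quadratic form $|v|_\Lambda^2/d$ concentrates exponentially, and its limiting mean is continuous in $s$. The restriction $B$ of $A_S$ to $x^\perp$ is standard Gaussian and independent of $v$. Bernstein's inequality and a net of the unit sphere show that $\|B^\top\Lambda B/d-I\|$ and $|B^\top\Lambda v|/d$ are at most $c\varepsilon$, except with probability $e^{Ck-c\varepsilon^2d}$. Together with (9), this proves the first claim.

The second claim follows from Chernoff's bound using (7) with small $a<0$, continuity in $s$, and a union bound over the $2^k$ subsets. ∎

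## B PROOF OF THEOREM 3.2

Take $\theta=\Theta(R)$. Fix $\varepsilon$, and let $c_0$ be as in Lemma A.1. Choose $c_1\in(0,c_0)$ such that $\varphi(s)\ge\varphi(\tau)+c_1$ whenever $|s-\tau|>c_0$.

For small $\xi>0$, consider the lattice $(\xi/\sqrt k)\mathbb Z^k$. It has a point within $\xi$ of every vector. It has at most $(C(1+s)/\xi^2)^{k/2}$ points with $|x|^2\le s$.

**Step 1: Good fits are typical.** For every event $\mathcal B$ and every real $\eta$,
$$\mathbb P\big(F(x)\le D+\eta,\ \mathcal B\big)\le e^{\beta d(D+\eta)/2}\,Z(|x|^2)\,Q_x(\mathcal B). \tag{11}$$
By (6), $\binom nk e^{\beta dD/2-d\varphi(\tau)}=e^{o_\rho(1)d}$. We sum (11) over masks and lattice points. A bounded ball contains $e^{o_\rho(1)d}$ lattice points. Points outside a large fixed ball contribute negligibly, by the bound $Z(s)\le(1+\beta s/\kappa)^{-d/2}$ on dyadic shells.

Taking $\eta<0$ shows that w.h.p. no lattice point has $F\le D+\eta$. Rounding to the lattice changes $\sqrt F$ by at most $C\xi$. Therefore w.h.p.
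$$\min_SD_S\ge D-\varepsilon. \tag{12}$$

Now take $\eta=c_1/\beta$. Consider the pairs $(S,x)$ with $F(x)\le D+\eta$ that violate either $\big||x|^2-\tau\big|\le c_0$ or (10). Their expected number is at most $e^{-c_1d/2+o_\rho(1)d}$, so w.h.p. there are none.

Hence, for small $\xi\le\varepsilon$, every mask with $D_S\le D+\xi$ has a lattice point $x$ within $\xi$ of $\hat x$ that satisfies both properties. In particular,
$$\big||\hat x|^2-\tau\big|\le C\varepsilon,\qquad \|M-M_{\hat x}\|\le C\varepsilon. \tag{13}$$

**Step 2: The Lorenz bound.** Under $\mathbb P$, each $\psi_T^x$ has mean one. It is determined by $T$, $x_T$ and $|x|^2$. For $|T|=t$ and bounded lattice points $x$, there are $\binom nte^{O(k)}$ such choices. By Markov's inequality, w.h.p. all of them satisfy $\ln\psi_T^x\le tL+O(k)$.

Let $T$ consist of the $t$ largest coordinates of the point $x$ from Step 1, and put $u=1-t/k$. Comparison with (10) gives
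$$R-\mathcal R\big(\theta\,\mathrm{Lo}_x(u)\big)\le(1-u)R+2\varepsilon .$$
Thus $\mathrm{Lo}_x\ge\ell-C\varepsilon$ at the points $j/k$. The bound holds between them too, since $\mathrm{Lo}_x$ is linear there and $\ell$ is convex. It passes to $\hat x$, which is within $\xi$ of $x$.

By (4), (5) and (13), we have $|z_S/\sqrt n-\hat x|=o_\rho(1)$. So the bound also holds for $\mu_S$.

**Step 3: The quantized error.** By (5) and (13), up to $O(\varepsilon)$ the quantized error is $D$ plus the minimum of $(x-\hat x)^\top M_{\hat x}(x-\hat x)$ over scaled grid vectors $x$.

Fix a grid vector, and let $t<1$ be the squared sine of its angle with $\hat x$. Its multiples have the form $\alpha\hat x+x_\perp$, with $|x_\perp|^2=\alpha^2|\hat x|^2t/(1-t)$. Replacing $|\hat x|^2$ by $\tau$, the minimum over these multiples is
$$\min_\alpha\Big[(1-D)(1-\alpha)^2+\frac{\alpha^2\tau t}{1-t}\Big]=\Phi(t)-D .$$
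The value $\Phi(t)-D$ is also correct for $t=1$.

The least possible $t$ is the $\operatorname{mse}$ of the profile of $\hat x$, and $\sqrt{\operatorname{mse}}$ is 1-Lipschitz in $W_2$. Applying (4) and renaming $\varepsilon$ completes the proof. ∎

## C PLANTING AND PROOF OF THEOREM 3.1

Let $\Pi$ be a permutation-invariant law on $\mathbb R^k$, supported on vectors with $|x|^2=\tau+o(1)$. Define the planted law $\mathbb Q$ by drawing $S$ uniformly, $x\sim\Pi$ and $A_S\sim Q_x$. The other columns remain standard Gaussian.

Put $\psi_T=\int\psi_T^x\,d\Pi(x)$. The density of $A$ under $\mathbb Q$, relative to $\mathbb P$, is $\Psi=\binom nk^{-1}\sum_{S'}\psi_{S'}$. Integrating out the columns outside $S$ gives
$$\mathbb E_{\mathbb Q}[\Psi\mid S,x,A_S]=\sum_{T\subseteq S}p_{|T|}\,\psi_T,\qquad p_t=\frac{\binom{n-k}{k-t}}{\binom nk}\le e^{-tL}. \tag{14}$$

**Lemma C.1** (Small overlaps). *Suppose that $K_T\le(1-3c)|T|L+o(d)$ and $s_T\le C|T|/k$, uniformly over $x$ in the support of $\Pi$ and over $|T|\le t_1$. Then w.h.p. under $\mathbb Q$,*
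$$\sum_{|T|\le t_1}p_{|T|}\psi_T\le e^{2k/L^2}.$$

*Proof.* Let $b_t=(1-c)tL+k/L^2$. Since $d\,s_T\le C|T|L$, inequality (7) with a small constant $a>0$ gives
$$Q_x\big(\ln\psi_T^x>b_{|T|}\big)\le e^{-ac|T|L-ak/L^2+o(d)} .$$
The sum over $T$ is at most $e^{-ak/L^2+o(d)}(1+e^{-acL})^k$, which tends to zero when $\rho$ is small. So w.h.p. none of these events occurs.

Next,
$$\mathbb E_{\mathbb Q}\big[\psi_T\mathbf 1\{\ln\psi_T^x\le b_{|T|}\}\big]\le e^{b_{|T|}}\,\mathbb E_{\mathbb P}\psi_T=e^{b_{|T|}} .$$
The truncated sum therefore has mean at most $e^{k/L^2}(1+e^{-cL})^k$. Markov's inequality finishes the proof. ∎

**Lemma C.2** (Removing the planting). *Let $\mathcal X\subset\mathbb R^n$ be a deterministic compact set in a ball of radius $C$, and let $0\le a\le C$. Suppose that w.h.p. under $\mathbb Q$, the sum in (14) is at most $2e^{2k/L^2}$ and $\min_{\mathcal X}F\le a$. Then w.h.p. under $\mathbb P$, $\min_{\mathcal X}F\le a+CL^{-3/2}$.*

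*Proof.* By (14) and Markov's inequality, $\Psi\le e^{3k/L^2}$ w.h.p. under $\mathbb Q$. Hence $\mathbb P(\min_{\mathcal X}F\le a)\ge\frac12e^{-3k/L^2}$.

The function $\sqrt{\min_{\mathcal X}F}$ is $C/\sqrt d$-Lipschitz in $A$. By Gaussian concentration, its median is at most $\sqrt a+C\sqrt{k/(dL^2)}$, and it is within $o(1)$ of its median w.h.p. It remains to use $k/d\le C/L$. ∎

**Proof of Theorem 3.1.** The lower bound is (12). For the upper bound, choose $\theta$ with $\mathcal R(\theta)<R$, and let $\Pi$ be the point mass at $\sqrt{\tau/k}\,(1,\dots,1)$.

The function $I$ is convex, with $I(0)=0$ and $I(1)=\mathcal R(\theta)$. So (8) gives $K_T\le(\mathcal R(\theta)/R)|T|L+o(d)$, and Lemma C.1 applies with $t_1=k$.

Let $\mathcal X$ consist of the vectors $\sqrt{\tau/k}\,\mathbf 1_S$, all of which lie on a scaled grid. By (9) and Lemma C.2, $\min_{\mathcal X}F\le m_1(\theta)+o_\rho(1)$. Let $\theta\uparrow\Theta(R)$ and apply (4). ∎

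## D PROOF OF THEOREM 3.3

Write $\mathrm{KL}(\mu)$ for relative entropy with respect to $N(0,1)$. On $\mathcal K$, maximizing differential entropy is the same as minimizing $\mathrm{KL}$.

For $\gamma\in(0,1/2)$, put $\ell_\gamma(u)=(1-\gamma)\ell(u)+\gamma u$ and define the cone
$$\mathcal T_\gamma=\{x\in\mathbb R^k\setminus\{0\}:\mathrm{Lo}_x\ge\ell_\gamma\}.$$
Let $\sigma$ denote the uniform probability measure on directions in $\mathbb R^k$.

**Lemma D.1** (The entropy maximizer). *$\mathrm{KL}$ has a unique minimizer $\pi_R$ on $\mathcal K$, and $h:=\mathrm{KL}(\pi_R)$ is finite. For every $\varepsilon>0$ there is $\gamma$ such that $\sigma(\mathcal T_\gamma)\ge e^{-k(h+\varepsilon)}$ for large $k$.*

*Proof.* Laws in $\mathcal K$ have $X^2\in[\ell'(0),\ell'(1)]$. By Legendre duality, $\mathrm{Lo}_\mu\ge\ell$ is equivalent to the linear constraints
$$\mathbb E(c-X^2)_+\le\max_{u\in[0,1]}\big(cu-\ell(u)\big)\quad\text{for all }c .$$
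So $\mathcal K$ is convex and weakly compact. By (3), it contains laws with bounded densities concentrated near $\pm1$. Existence and uniqueness follow from lower semicontinuity and strict convexity of $\mathrm{KL}$.

Let $X\sim\pi_R$ and $X'=\operatorname{sgn}(X)\sqrt{(1-2\gamma)X^2+2\gamma}$. The law $\pi'$ of $X'$ has second moment one and Lorenz curve at least $\ell_{2\gamma}$. Since $|X|$ is bounded away from zero and infinity, a change of variables gives $\mathrm{KL}(\pi')\to h$ as $\gamma\to0$.

An i.i.d. sample of size $k$ from $\pi'$ lies in $\mathcal T_\gamma$ with probability tending to one. Away from the endpoints, this follows from uniform convergence of its Lorenz curve and from $\ell_{2\gamma}>\ell_\gamma$. Near the endpoints it follows from (3), because
$$\ell_\gamma'(0)<\ell_{2\gamma}'(0)\le X'^2\le\ell_{2\gamma}'(1)<\ell_\gamma'(1).$$
By change of measure, the standard Gaussian measure of $\mathcal T_\gamma$ is at least $e^{-k\,\mathrm{KL}(\pi')-o(k)}$. This measure equals $\sigma(\mathcal T_\gamma)$. ∎

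We now prove the theorem.

**Step 1: Parameters.** Fix a small $\varepsilon>0$, and take $\gamma$ from Lemma D.1. Let $\theta_0=\Theta(R)$, and choose $\theta$ such that
$$d\,\mathcal R(\theta)-\frac k2\ln\frac{d\theta}k=\ln\binom nk-k(h+4\varepsilon). \tag{15}$$
After division by $d$, the two sides are $\mathcal R(\theta)+o_\rho(1)$ and $R+o_\rho(1)$. By continuity, there is a solution $\theta=\theta_0+o_\rho(1)$.

In Steps 1–5, the quantities $D,\beta,\tau,I$ refer to this $\theta$, while $\ell$ is unchanged. Define the levels
$$a_i=D-(1-i\varepsilon)\frac k{\beta d},\qquad i=1,2,3 .$$

**Step 2: Few masks lie below $a_3$.** By (5),
$$Y:=\int_{\mathbb R^k}e^{-\beta dF(x)/2}dx=e^{-\beta dD_S/2}\Big(\frac{2\pi}{\beta d}\Big)^{k/2}(\det M)^{-1/2}. \tag{16}$$
In polar coordinates,
$$\mathbb EY=\int Z(|x|^2)\,dx\le e^{o(d)}\max_s\,(2\pi es/k)^{k/2}e^{-d\varphi(s)} .$$
The maximizing $s$ tends to $\tau$ as $k/d\to0$, and $\varphi\ge\varphi(\tau)$. Hence
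$$\mathbb EY\le(2\pi e\tau/k)^{k/2}\,e^{-d\varphi(\tau)+o_\rho(1)k}.$$
Also $\det M\le(\operatorname{tr}M/k)^k\le e^{\varepsilon k}$, except with probability $e^{-ckd}$. Markov's inequality and (6) give
$$\mathbb P(D_S\le a_3)\le\exp\Big(-d\,\mathcal R(\theta)+\frac k2\ln\frac{d\theta}k+2\varepsilon k+o_\rho(1)k\Big)+e^{-ckd}.$$
By (15),
$$\binom nk\,\mathbb P(D_S\le a_3)\le e^{k(h+7\varepsilon)}. \tag{17}$$

**Step 3: A planted mask lies below $a_1$.** Let $\Pi$ be uniform on
$$\{x\in\mathcal T_\gamma:(1-1/k)\tau\le|x|^2\le\tau\}.$$
This set has volume $\sigma(\mathcal T_\gamma)(2\pi e\tau/k)^{k/2}e^{o(d)}$. In Steps 3–5 we work under the corresponding law $\mathbb Q$. By Lemma A.1, $\|M-M_x\|=o_\rho(1)$ w.h.p.

Put $b=A_S^\top\Lambda(y-v)/d$. Then $\hat x-x=M^{-1}b$ and $F(x)-D_S=b^\top M^{-1}b$.

By (9) and $|y|_\Lambda^2/d\to1$, we have $v^\top\Lambda(y-v)=o(d)$. So the component of $b$ along $x$ is $o(1)$. Given $v$, its component in $x^\perp$ is an isotropic Gaussian with variance $|\Lambda(y-v)|^2/d^2=(1+o(1))/(\beta d)$ in each direction. Since $M_x$ is the identity on $x^\perp$, w.h.p.
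$$D_S=D-(1+o_\rho(1))\frac k{\beta d}\le a_1,\qquad |\hat x-x|^2\le\frac CL. \tag{18}$$

The density $\psi_S$ is an average over the support of $\Pi$. Extend its defining integral to $\mathbb R^k$, and use (6), (16), (18) and $\det M=e^{o_\rho(1)k}$. This gives, w.h.p.,
$$\psi_S\le\frac1{\sigma(\mathcal T_\gamma)}\exp\Big(d\,\mathcal R(\theta)-\frac k2\ln\frac{d\theta}k+o_\rho(1)k\Big)\le\binom nke^{-2\varepsilon k}. \tag{19}$$

**Step 4: Large overlaps.** We show that the terms of (14) with $j:=k-|T|\le\eta k$ have sum at most one w.h.p., for a small constant $\eta>0$. Put $J=S\setminus T$ and $j_0=\varepsilon k/(2L)$.

Let $\tilde x$ be the least-squares fit on $T$, and let $r_T=\Lambda(y-A_T\tilde x)$. For $j>j_0$, define the event
$$\mathcal B_T=\big\{|A_J^\top r_T|^2\ge2(1+2c_2)\,jL\,|r_T|^2\big\},$$
where $c_2>0$ is chosen below. For $j\le j_0$, let $\mathcal B_T$ be the sure event. We claim that w.h.p. all these events hold.

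First, the planted coordinates are not too small. We have $|x_J|^2\ge|x|^2\ell_\gamma'(0)\,j/k$ and $\ell_\gamma'(0)>\ell'(0)=2R/\theta_0$. So there is $c_2=c_2(\gamma)>0$ with
$$\beta d\,|x_J|^2\ge2(1+3c_2)\,jL. \tag{20}$$

Second, the same is true of $\hat x$. Write $\hat x-x=\alpha x+x_\perp$ with $x_\perp\perp x$. By (18), $\alpha^2$ and $|x_\perp|^2$ are at most $C/L$. The law $Q_x$ is invariant under rotations of $\mathbb R^k$ fixing $x$, so $x_\perp$ has uniform direction in $x^\perp$. Hence $\|x_\perp\|_4^4\le4|x_\perp|^4/k$ w.h.p. By Cauchy–Schwarz, simultaneously for all $J$ with $j>j_0$,
$$|(x_\perp)_J|^2\le\frac CL\sqrt{j/k}\le\frac{C}{\sqrt{\varepsilon L}}\cdot\frac jk .$$
Therefore $|\hat x_J|=(1+o_\rho(1))|x_J|$.

Third, the normal equations on $S$ and on $T$ give
$$\hat x_J=(M^{-1})_{JJ}\,A_J^\top r_T/d .$$
Since $|x_J|^2\le C\eta$, we have $\|(M^{-1})_{JJ}\|\le1+C\eta+o_\rho(1)$. By (5), $|\tilde x-\hat x|\le C|\hat x_J|$. With (9) and (18), this gives
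$$|r_T|^2\le\big(1+C\sqrt\eta+o_\rho(1)\big)\,d/\beta .$$
Consequently,
$$\frac{|A_J^\top r_T|^2}{|r_T|^2}\ge\big(1-C\sqrt\eta-o_\rho(1)\big)\,\beta d\,|x_J|^2 .$$
For small $\eta$, the claim follows from (20).

Under $\mathbb P$ and conditionally on $A_T$, the ratio on the left has the $\chi_j^2$ law. Thus $\mathbb P(\mathcal B_T\mid A_T)\le e^{-(1+c_2)jL}$ for $j>j_0$ and small $\rho$. It follows that
$$\mathbb E_{\mathbb Q}\Big[\frac{\psi_T}{\psi_S}\mathbf 1_{\mathcal B_T}\Big]=\mathbb E_{\mathbb P}\big[\psi_T\mathbf 1_{\mathcal B_T}\big]\le\begin{cases}1,&j\le j_0,\\ e^{-(1+c_2)jL},&j>j_0.\end{cases}$$

Now use $p_{k-j}\le\binom nj/\binom nk$ and $\binom kj\binom nj\le(ek/j)^{2j}e^{jL}$. Restricted to the event that (19) and all the $\mathcal B_T$ hold, the sum under study has mean at most
$$e^{-2\varepsilon k}\Big[\sum_{j\le j_0}\binom kj\binom nj+\sum_{j>j_0}\big((2eL/\varepsilon)^2e^{-c_2L}\big)^j\Big]\le e^{-2\varepsilon k}\big(e^{\varepsilon k}+1\big).$$
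This tends to zero, and Markov's inequality completes the step.

**Step 5: Small overlaps.** Let $t=|T|\le(1-\eta)k$ and $u=1-t/k$. For $x\in\mathcal T_\gamma$,
$$s_T/s\le1-\ell_\gamma(u)\le Ct/k .$$
The function $\ell_\gamma-\ell$ is concave, positive on $(0,1)$, and zero at $1$. So it is at least $c(1-u)$ on $[\eta,1]$. Since $\mathcal R(\theta_0\ell(u))=uR$, this yields
$$\mathcal R(\theta_0)-\mathcal R\big(\theta_0\ell_\gamma(u)\big)\le(R-c')\,t/k$$
for a constant $c'>0$. Replacing $\theta_0$ by $\theta$ changes the left side by a factor $1+o_\rho(1)$. By (8), Lemma C.1 applies with $t_1=(1-\eta)k$.

Together with Step 4, this bounds the sum in (14) by $2e^{2k/L^2}$ w.h.p. Let $\mathcal X$ be the set of $k$-sparse vectors of norm at most $2\sqrt\tau$. By (18) and Lemma C.2, w.h.p. under $\mathbb P$,
$$\min_SD_S\le a_1+CL^{-3/2}\le a_2. \tag{21}$$
The gap $a_3-a_2$ is at least $c\varepsilon/L$. So by (4), every mask covered by the theorem has $D_S\le a_3$.

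**Step 6: Selection of the profile.** Let $\mathcal O$ be a weakly open neighborhood of $\pi_R$. The sets
$$\mathcal K_\xi=\{\mu:\ \mathbb E_\mu X^2\le1,\ \mathrm{Lo}_\mu(u)\ge\ell(u)-\xi\text{ for }u<1\}$$
are weakly compact and decrease to $\mathcal K$ as $\xi\downarrow0$. By uniqueness of $\pi_R$ and lower semicontinuity, there are $\xi,\varepsilon>0$ such that $\mathrm{KL}\ge h+9\varepsilon$ on $\mathcal K_\xi\setminus\mathcal O$. Run Steps 1–5 with this $\varepsilon$.

A standard Gaussian vector in $\mathbb R^k$ has norm $(1+o(1))\sqrt k$, independently of its direction. Sanov's theorem therefore shows that a uniform direction has its profile in $\mathcal K_\xi\setminus\mathcal O$ with probability at most $e^{-k(h+8\varepsilon)}$.

Replacing $A_S$ by $A_SO$, for an orthogonal $O$, preserves $D_S$ and rotates $\hat x$. So under $\mathbb P$, the direction of $\hat x$ is uniform and independent of $D_S$. By (17), the expected number of masks with $D_S\le a_3$ and profile in $\mathcal K_\xi\setminus\mathcal O$ is at most $e^{-\varepsilon k}$.

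By Appendix B, w.h.p. every mask with $D_S\le a_3$ has its profile in $\mathcal K_\xi$. So all these profiles lie in $\mathcal O$. They have the same second moment as $\pi_R$, so weak convergence implies convergence in $W_2$. Since $|z_S/\sqrt n-\hat x|=o_\rho(1)$, this proves part 1.

The limit in part 2 follows from Theorem 3.2. The law $\pi_R$ has a density, so its distance from the laws with at most $|\mathcal G|$ atoms is positive. Hence $\operatorname{mse}(\pi_R)>0$ and $E_{\rm seq}(R)>D$. ∎

## E PROOFS OF THEOREM 3.4 AND COROLLARY 4.3

**Step 1: One block.** Write $V=OU$, with $O$ uniform on the orthogonal group and independent of $U$. The matrix $A$ built by the algorithm is standard Gaussian, and $y=Vw$ is an independent standard Gaussian vector. Moreover $H=V^\top\Lambda'V$, where $\Lambda'=O\Lambda O^\top$ is independent of $(A,y)$.

Put $E=|r|^2/d$. Each new block is independent of $r$. So $v_i=g_i\sqrt{E/L}$, where the $g_i$ are independent standard Gaussians. Let $g_*$ be the largest $|g_i|$ in the block. The update changes $E$ by
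$$-\frac Ld\Big[\Gamma\big(g_*\sqrt{E/L}\big)+q^2\Big(1-\frac{|a_i|^2}d\Big)\Big].$$
The part of $a_i$ orthogonal to $r$ is independent of the selection. Hence the second term in the bracket has $L^2$ norm $O(d^{-1/2})$ at fixed $\rho$.

**Step 2: The limit.** The function $\Gamma$ is Lipschitz and vanishes near zero. Hence the drift $E\mapsto\mathbb E\,\Gamma(g_*\sqrt{E/L})$ is Lipschitz, with constant $O(\mathbb Eg_*^2/L)$.

Stop the process if $E$ exceeds $2$. The accumulated martingale part has variance $O(k/d^2)$ at fixed $\rho$. Let each block take time $L/d$. By Doob's and Gronwall's inequalities, $E$ converges uniformly in probability to the solution of the equation with this drift. In particular, w.h.p. the process is not stopped.

As $\rho\to0$, $g_*^2/L\to2$ in $L^2$, so this solution tends to that of (2). Since $\Lambda'$ is independent of the final residual and rotation invariant, $r^\top\Lambda'r/d=|r|^2/d+o(1)$. Inequality (4) then gives $f(z)\rightsquigarrow E_\Delta(R)$.

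**Step 3: Large $R$.** Let $\Gamma_1$ be the gain at $\Delta=1$, and put $u=\sqrt{2E_\Delta}/\Delta$. Then $u'=-\Gamma_1(u)/u$. We have $\Gamma_1(u)>0$ for $u>q_{\min}/2$, and $\Gamma_1(u)/u\to2q_{\max}$ as $u\to\infty$.

For fixed $\eta>0$, the time needed to go from $u=\sqrt2/\Delta$ to $u=(1+\eta)q_{\min}/2$ is therefore $(1+o(1))/(\sqrt2\,q_{\max}\Delta)$ as $\Delta\to0$. Choose $\Delta=(1+\eta)/(\sqrt2\,q_{\max}R)$. For large $R$ this gives
$$E_\Delta(R)\le(1+\eta)^4\Big(\frac{q_{\min}}{4q_{\max}R}\Big)^2,$$
which proves Theorem 3.4. ∎

**Proof of Corollary 4.3.** Steps 1 and 2 also apply with $\Gamma(v)=v^2$. The drift is then linear, and $q$ has bounded moments before the stopping time. They give $E(t)=e^{-2t}$, and show that the selected values $|q|$ approach $\sqrt2e^{-t}$ in empirical mean square.

Thus $F(x)\rightsquigarrow e^{-2R}=D$, and (12) gives $D_S\rightsquigarrow D$. By (5) and (13), $|x-\hat x|\rightsquigarrow0$. The formula now follows from Theorem 3.2, since $\Phi(t)=D+(1-D)t$ and $\int_0^R2e^{-2t}dt=1-D$. ∎
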